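# MIMO MAC-BC Duality with Arbitrary Feedback Codes: The Uplink Can Beat the Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear-feedback coding, a multi-antenna Gaussian multi-access channel (MAC) and its dual broadcast channel (BC) achieve the same rates. We study their sum-capacities under arbitrary codes, for two users with perfect feedback, independent receiver noises, and a total power constraint.

We show that feedback gains on the MAC need not transfer to the BC. For every $\eta\in(0,1)$ there is a weakly coupled channel with $O(\eta^{-2})$ antennas on which feedback raises the MAC sum-capacity exactly to the full-cooperation capacity, while no code for the dual BC obtains more than a fraction $\eta$ of this gain. Parallel copies make the difference between the two sum-capacities arbitrarily large.

We also treat two single-antenna users at fixed signal-to-noise ratios, as the cosine $\varepsilon$ between their channel vectors tends to zero. The feedback gain is then of order $\varepsilon^2$. We determine the BC sum-capacity up to $o(\varepsilon^2)$, and to this accuracy duality holds and linear feedback is optimal.

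## I. Introduction

Without feedback, a Gaussian MAC and a Gaussian BC with transposed channel matrices and equal total power have the same capacity region [2]–[4]. With feedback, the MAC has been the easier of the two. Its capacity region is known for two scalar users [5] and for two users when the transmitters or the receiver have one antenna [6]. Its sum-capacity is known for any number of symmetric scalar users [7]. Linear-feedback codes are optimal in all these cases.

Belhadj Amor, Steinberg, and Wigger [1] proved that duality survives feedback if both channels are restricted to linear-feedback codes. Each of the MAC capacities above is therefore achievable on the dual BC. Their work leaves open whether this transfer is a property of the channels or only of linear codes: is every rate that is achievable on a MAC with feedback also achievable on its dual BC? The Ozarow–Leung outer bound [8] cannot give a negative answer, because it always contains the capacity region of the dual MAC.

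Our main result, Theorem 1, answers the question in the negative. Both feedback sum-capacities lie between the common no-feedback sum-capacity and the common full-cooperation capacity. We construct channels for which the MAC is exactly at the upper end of this interval and the BC is within an arbitrarily small fraction of the lower end.

These channels offer many weak correlations between the users, whereas full cooperation requires one stronger correlation. MAC transmitters hear each other through the feedback and can concentrate the weak correlations. BC receivers can only process their outputs locally, and local processing does not increase maximal correlation.

Our second result, Theorem 2, concerns two nearly orthogonal single-antenna users. It shows that the linear-feedback sum-capacity found in [1] gives the true feedback gain of the BC to leading order.

Both theorems concern weakly coupled users, for whom the gain from cooperation is small compared with the capacity. We do not determine the capacity regions of general MIMO channels.

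The proofs draw on several earlier ideas. The MAC scheme uses Cover–Leung coding [10] over code trees, as in [11], and Maurer's repetition-code advantage distillation [13]. It is expressed through the rates at which the transmitters hear each other, which also appear in [12]. We add a common random rotation that makes the sum-rate constraint equal to its cut-set value. The converses use a BC counterpart of the dependence-balance argument of Hekstra and Willems [14], an auxiliary receiver in the spirit of Gohari and Nair [15], and the hypercontractivity obstruction to local simulation of correlated sources [16]. Our auxiliary receiver observes the channel noises rather than the input.

Section II collects preliminaries, and Sections III and IV describe the channels. Section V states the main results, Section VI extends them to parallel copies, and Section VII contains the proofs.

## II. Notation and Preliminaries

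Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\operatorname{mmse}(A|B)=\mathbb E\|A-\mathbb E[A|B]\|^2$.

We use the Donsker–Varadhan inequality
$$\mathbb E_\pi\varphi\le D(\pi\|\gamma)+\log\mathbb E_\gamma e^{\varphi}.\tag{1}$$
If $Z$ is standard Gaussian and independent of $(V,U)$, the I-MMSE relation [17] and the monotonicity of the MMSE give
$$\operatorname{mmse}(Z|V+Z,U)=\operatorname{mmse}(V|V+Z,U)\le 2I(V;V+Z|U).\tag{2}$$

Let $\gamma$ be the law of two centered jointly Gaussian vectors $(E_1,E_2)$, with marginals $\gamma_1,\gamma_2$, largest canonical correlation $\theta<1$, and mutual information $\iota$. Gaussian hypercontractivity [18] states that $\mathbb E[f_1(E_1)f_2(E_2)]\le\|f_1\|_p\|f_2\|_q$ whenever $p,q>1$ and $(p-1)(q-1)\ge\theta^2$. Take $f_1=(d\pi_1/d\gamma_1)^{1/p}$ and $f_2=(d\pi_2/d\gamma_2)^{1/q}$. Then (1) gives the known entropic form: every law $\pi$ with marginals $\pi_1,\pi_2$ satisfies
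$$\tfrac1pD(\pi_1\|\gamma_1)+\tfrac1qD(\pi_2\|\gamma_2)\le D(\pi\|\gamma).\tag{3}$$
For a Markov chain $W-E_1-E_2$, apply (3) conditionally on $W$ with $q=1+\theta^2/(p-1)$, and let $p\downarrow1$. This gives
$$I(W;E_2)\le\theta^2I(W;E_1).\tag{4}$$
Finally, $\mathbb E_\gamma[d\gamma/d(\gamma_1\times\gamma_2)]=e^{2\iota}$, so (1) gives
$$D(\pi\|\gamma_1\times\gamma_2)\le2D(\pi\|\gamma)+2\iota.\tag{5}$$

## III. MIMO Gaussian BC with Feedback

### A. Setup

The transmitter has $\kappa$ antennas. Receiver $i\in\{1,2\}$ has $\nu_i$ antennas and observes
$$Y_{i,t}=H_iX_t+Z_{i,t}.$$
The noises are real, standard Gaussian, and independent across receivers and time. The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. The input $X_t$ is an arbitrary function of the messages and of all past outputs, subject to $\sum_{t=1}^n\mathbb E\|X_t\|^2\le nP$. Receiver $i$ decodes $M_i$ from $Y_i^n$.

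The sum-capacity $C^{\rm fb}_{\rm BC}$ is the supremum of $R_1+R_2$ achievable with vanishing error probability. We write $H$, $Y_t$, $Z_t$ for the stacked quantities and put $G=HH^{\mathsf T}$, with diagonal blocks $G_{ii}=H_iH_i^{\mathsf T}$.

### B. Previous Results

Giving both outputs to one receiver produces a physically degraded BC, on which feedback does not help. The Ozarow–Leung outer bound [8], [9] is the intersection of the capacity regions of the two BCs obtained in this way. We denote its largest sum-rate by $C_{\rm OL}$.

## IV. MIMO Gaussian MAC with Feedback

### A. Setup

The dual MAC has output
$$Y_t=H_1^{\mathsf T}X_{1,t}+H_2^{\mathsf T}X_{2,t}+Z_t=H^{\mathsf T}X_t+Z_t,$$
with i.i.d. standard Gaussian noise. Here $X_{i,t}$ is an arbitrary function of $(M_i,Y^{t-1})$, and $\sum_t\mathbb E\|X_t\|^2\le nP$. The sum-capacity is $C^{\rm fb}_{\rm MAC}$.

For a Gaussian input of covariance $Q$, put
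$$C(Q)=\tfrac12\log\det(I+QG),\qquad C_1(Q)=I(X_1;Y|X_2),\qquad C_2(Q)=I(X_2;Y|X_1).$$

### B. Previous Results

The MAC and the BC have the same no-feedback capacity region [2]–[4], with sum-capacity $C^{\rm nofb}$. They also have the same full-cooperation capacity $C^{\rm coop}=\max_{\operatorname{tr}Q\le P}C(Q)$.

In a *linear-feedback code*, each input is a function of the sender's messages plus a linear function of the past outputs. By [1, Theorem 1], the two channels have the same linear-feedback sum-capacity $C^{\rm linfb}$. Hence both feedback sum-capacities lie in $[C^{\rm linfb},C^{\rm coop}]$.

The cut-set bound says that every rate pair achievable on the MAC satisfies
$$R_1\le C_1(Q),\qquad R_2\le C_2(Q),\qquad R_1+R_2\le C(Q)\tag{6}$$
for some $Q$ with $\operatorname{tr}Q\le P$. If $\nu_1=\nu_2=1$, linear-feedback codes achieve this bound [6].

We call a channel *normalized* if $H$ is square, $G\succ I$, and $P=\operatorname{tr}(I-G^{-1})$. Any invertible $H$ for which water-filling uses every eigenmode can be normalized by scaling the input. For a normalized channel, the water-filling covariance is $Q^\star=I-G^{-1}$, and
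$$C^{\rm coop}=\tfrac12\log\det G,\qquad C(Q)=C^{\rm coop}+\tfrac12\log\det(I+Q-Q^\star).\tag{7}$$

**Note 1.** Consider normalized channels of fixed dimensions for which the off-diagonal block $F$ of $Q^\star$ tends to zero. Then $C^{\rm coop}-C^{\rm nofb}=(\tfrac12+o(1))\|F\|^2$.

*Proof.* $C^{\rm nofb}$ is the maximum of $C(Q)$ over block-diagonal $Q$ of trace $P$. The diagonal blocks of $Q^\star$ give the stated loss. For the maximizer, $Q-Q^\star$ has trace zero, so the loss is $\frac12\sum_j(x_j-\log(1+x_j))$, summed over its eigenvalues. The loss tends to zero, so it equals $(\frac14+o(1))\|Q-Q^\star\|^2$. Finally, $\|Q-Q^\star\|^2\ge2\|F\|^2$. ∎

## V. Main Results

### A. Sum-Capacities of Dual Channels

Fix $g\in(1,2)$, an integer $N$, and a small $\varepsilon>0$. Give each user $N+1$ antennas, indexed by $j=0,\dots,N$. Let $G$ couple antenna $j$ of one user only to antenna $j$ of the other, through the block
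$$G^{(j)}=g_j\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad g_0=g,\qquad g_1=\dots=g_N=\varepsilon^{-2}.\tag{8}$$
Take $H=G^{1/2}$ and $P=\operatorname{tr}(I-G^{-1})$. We call pair $0$ *weak* and the other pairs *strong*.

**Theorem 1.** *Fix $g\in(1,2)$ and $N\ge55/(g-1)^2$. For all sufficiently small $\varepsilon>0$, the channel (8) satisfies*
$$C^{\rm fb}_{\rm MAC}=C^{\rm coop}.\tag{9}$$
*As $\varepsilon\to0$,*
$$C^{\rm coop}-C^{\rm fb}_{\rm BC}=(2-g)^2\frac{\varepsilon^2}{2g^2}+O(\varepsilon^3),\tag{10}$$
*and the same expansion holds with $C^{\rm linfb}$ in place of $C^{\rm fb}_{\rm BC}$. Moreover, $C^{\rm coop}-C^{\rm nofb}=\varepsilon^2/(2g^2)+o(\varepsilon^2)$.*

*Proof.* See Sections VII-D and VII-E. The last claim follows from Note 1. ∎

For example, $g=1.995$ and $N=56$ give $C^{\rm fb}_{\rm MAC}>C^{\rm fb}_{\rm BC}$ for small $\varepsilon$. We have not tried to minimize the number of antennas.

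**Corollary 1.** *For every $\eta\in(0,1)$ there is a two-user channel with $\lceil220/\eta^2\rceil+1$ antennas per user such that*
$$C^{\rm fb}_{\rm MAC}=C^{\rm coop}>C^{\rm nofb}\qquad\text{and}\qquad C^{\rm fb}_{\rm BC}-C^{\rm nofb}\le\eta\,(C^{\rm fb}_{\rm MAC}-C^{\rm nofb}).$$
*On this MAC, linear-feedback codes obtain at most a fraction $\eta$ of the feedback gain.*

*Proof.* Take $g=1+\eta/2$. The ratio of the two gains tends to $1-(2-g)^2<\eta$. The last claim follows from $C^{\rm linfb}\le C^{\rm fb}_{\rm BC}$. ∎

We turn to single-antenna users.

**Theorem 2.** *Fix $s_1,s_2>0$, and put $g_i=1+s_i$, $w=\sqrt{g_1g_2}$, and*
$$z=\frac{\max\{0,\,1+w-s_1s_2\}}{w(1+w)}.$$
*Consider the normalized channel with $\nu_1=\nu_2=1$ and $G=\begin{pmatrix}g_1&\varepsilon w\\ \varepsilon w&g_2\end{pmatrix}$. As $\varepsilon\downarrow0$, each of $C^{\rm fb}_{\rm BC}$, $C^{\rm linfb}$, and $C^{\rm fb}_{\rm MAC}$ equals*
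$$C^{\rm coop}-\tfrac12z^2\varepsilon^2+o(\varepsilon^2).$$

*Proof.* See Section VII-F. ∎

By Note 1, the corresponding loss without feedback is $\varepsilon^2/(2w^2)+o(\varepsilon^2)$. Since $z<1/w$, Theorem 2 gives the leading term of the feedback gain.

**Corollary 2.** *For small $\varepsilon>0$, we have $C^{\rm fb}_{\rm BC}<C_{\rm OL}$ on the channels of Theorem 1, and on those of Theorem 2 with $s_1s_2<1+w$.*

*Proof.* See Appendix C. ∎

### B. An Inner Bound for the MAC and an Outer Bound for the BC

A *protocol* of length $\ell$ for the MAC consists of independent random variables $T,A_1,A_2$, independent of the noise, and of inputs $X_{i,t}=f_{i,t}(T,A_i,Y^{t-1})$ for $t\le\ell$. Its parameters are
$$Q=\frac1\ell\sum_t\mathbb E[X_tX_t^{\mathsf T}],\qquad a_1=\frac1\ell I(A_1;Y^\ell|A_2,T),\qquad a_2=\frac1\ell I(A_2;Y^\ell|A_1,T).$$

**Proposition 1.** *On any two-user MIMO Gaussian MAC, every protocol with $\operatorname{tr}Q\le P$ satisfies*
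$$C^{\rm fb}_{\rm MAC}\ge\min\{a_1+a_2,\;C(Q)\}.$$

*Proof.* See Section VII-A. ∎

The second term is the cut-set value, even if the protocol's outputs are neither Gaussian nor independent over time. No common randomness is assumed: in the resulting code, $T$ is chosen by messages that the transmitters have already exchanged.

**Proposition 2.** *Consider a normalized two-user channel, and put $\delta=C^{\rm coop}-C^{\rm fb}_{\rm BC}$. Let $\theta$ and $\iota$ be the largest canonical correlation and the mutual information between the users' components of $\mathcal N(0,G)$. Put*
$$\Delta=(1+\theta)G^{-1}-\operatorname{diag}(G_{11},G_{22})^{-1}.$$
*Let $U_i$ be a $\nu_i\times r$ matrix with orthonormal columns, and let $U$ stack $U_1$ on $U_2$. Then for every $\lambda>0$,*
$$(1+\theta)\delta\ge\frac{\lambda\operatorname{tr}(U^{\mathsf T}\Delta U)}{2(1+2\lambda)}+\frac{(1-\theta)r}{2}\log(1+2\lambda)-r\log\Big(1+\lambda+\frac{2\lambda(\delta+\iota)}{r}\Big).\tag{11}$$

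*Proof.* See Section VII-C. ∎

## VI. Extension: Parallel Copies

**Corollary 3.** *The difference $C^{\rm fb}_{\rm MAC}-C^{\rm fb}_{\rm BC}$ is unbounded over two-user channels with arbitrarily many antennas.*

*Proof.* Take $r$ parallel copies of a channel from Theorem 1, with total power $rP$. Separate coding on the copies achieves $C^{\rm coop}$ on the MAC. Section VII-E shows that the BC loses at least $r[(2-g)^2\varepsilon^2/(2g^2)-O(\varepsilon^3)]$, even with coding across copies, and that the error term does not depend on $r$. Fix a small $\varepsilon$ and let $r\to\infty$. ∎

## VII. Proofs

### A. Proof of Proposition 1

Cover–Leung coding, with one run of a protocol as one channel use, gives (see Appendix A)
$$C^{\rm fb}_{\rm MAC}\ge\min\Big\{a_1+a_2,\ \tfrac1\ell\big(h(Y^\ell)-h(Z^\ell)\big)\Big\}.\tag{12}$$
We construct longer protocols with the same $a_1,a_2,Q$ for which the second term approaches $C(Q)$.

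*Construction.* Take $B\ge\ell$ groups of $m$ independent runs each. Group $b$ performs its step $t$ in round $b+t-1$. Each of the rounds $\ell,\dots,B$ then has $q=m\ell$ channel uses, $m$ for each step. We call these rounds *full*.

Collect the intended inputs of round $\tau$ as the columns of a matrix $\mathsf X_\tau$. Include in $T$ an independent Haar-distributed orthogonal matrix $O_\tau$ for each round. The transmitters send $\mathsf X_\tau O_\tau$, each computing its own rows. They then use
$$\mathsf Y_\tau O_\tau^{\mathsf T}=H^{\mathsf T}\mathsf X_\tau+\mathsf Z_\tau O_\tau^{\mathsf T}$$
as the feedback for the runs. The rotated noises are i.i.d. standard Gaussian and independent of the rotations. Hence $a_1,a_2,Q$ are unchanged.

*Output entropy.* For a deterministic matrix $s$, put $\psi(s)=I(sO;sO+\mathsf Z)\ge0$. The pair $(O_\tau,\mathsf Z_\tau)$ is independent of $(\mathsf X_\tau,\mathsf Y^{\tau-1})$. Conditioning on $\mathsf X_\tau$ therefore gives
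$$h(\mathsf Y_\tau|\mathsf Y^{\tau-1})-h(\mathsf Z_\tau)\ge\mathbb E\,\psi(H^{\mathsf T}\mathsf X_\tau).$$
We claim that if $s$ is $\kappa\times q$ and $ss^{\mathsf T}/q\to S$ as $q\to\infty$, then
$$\liminf\psi(s)/q\ge\tfrac12\log\det(I+S).\tag{13}$$

Let $\mathsf W$ be a standard Gaussian $\kappa\times q$ matrix. The matrix $\mathsf A=(ss^{\mathsf T})^{1/2}(\mathsf W\mathsf W^{\mathsf T})^{-1/2}\mathsf W$ has the law of $sO$. With $\mathsf B=S^{1/2}\mathsf W$,
$$\mathbb E\|\mathsf B-\mathsf A\|^2=\mathbb E\|S^{1/2}(\mathsf W\mathsf W^{\mathsf T})^{1/2}-(ss^{\mathsf T})^{1/2}\|^2=o(q).$$
Split $\mathsf Z=\mathsf Z'+\mathsf Z''$ into independent Gaussian parts of variances $1-\alpha$ and $\alpha$. Then
$$\begin{aligned}\tfrac q2\log\det(I+S)=I(\mathsf B;\mathsf B+\mathsf Z)&\le I(\mathsf A;\mathsf A+\mathsf Z')+I(\mathsf B-\mathsf A;\mathsf B-\mathsf A+\mathsf Z'')\\&\le\psi(s)-\tfrac{\kappa q}2\log(1-\alpha)+o(q)/\alpha.\end{aligned}$$
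The last step uses $h(\mathsf A+\mathsf Z')\le h(\mathsf A+\mathsf Z)$. Letting $q\to\infty$ and then $\alpha\to0$ proves (13).

In a full round, $\mathsf X_\tau\mathsf X_\tau^{\mathsf T}/q\to Q$ as $m\to\infty$, by the law of large numbers. By (13) and Fatou's lemma, the second term of (12) has limit inferior at least $\frac{B-\ell+1}{B}C(Q)$. Let $B\to\infty$. ∎

### B. Dependence Balance for the BC

Consider a normalized BC and a sequence of codes of sum-rate $R$ with vanishing error probability. Let $\gamma=\mathcal N(0,G)$ and $V_t=HX_t$. Define
$$\delta_R=C^{\rm coop}-R,\qquad D=\tfrac1nD(P_{Y^n}\|\gamma^n),\qquad\sigma_i=\tfrac1n\big(h(Y_i^n|M_i)-h(Z_i^n)\big),\qquad\sigma=\sigma_1+\sigma_2.$$

**Lemma 1.** *As $n\to\infty$:*

(a) $D\le\delta_R+o(1)$.

(b) $\sigma=\frac1nI(Y_1^n;Y_2^n)+o(1)\le2\delta_R+2\iota+o(1)$.

(c) $\sum_t\operatorname{mmse}(Z_{i,t}|M_i,Y_i^t)\le2n\sigma_i$.

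*Proof.* The input is determined by the messages and the past outputs, so $h(Y^n|M_1,M_2)=h(Z^n)$. Fano's inequality gives
$$h(Y^n)=h(Z^n)+nR+o(n),\qquad h(Y_i^n)=h(Z_i^n)+n(R_i+\sigma_i)+o(n).\tag{14}$$
Since $H^{\mathsf T}G^{-1}H=I$, the power constraint implies
$$\tfrac1n\textstyle\sum_t\mathbb E[Y_t^{\mathsf T}G^{-1}Y_t]\le P+\operatorname{tr}G^{-1}=\nu_1+\nu_2.\tag{15}$$
Thus $nD\le\frac n2\log\det(2\pi eG)-h(Y^n)$, which proves (a).

The equality in (b) follows from (14). The inequality follows from $I(Y_1^n;Y_2^n)\le D(P_{Y^n}\|\gamma_1^n\times\gamma_2^n)$, (5), and (a).

For (c), apply (2) to $n\sigma_i=\sum_tI(V_{i,t};Y_{i,t}|M_i,Y_i^{t-1})$. ∎

Thus, on a weakly coupled channel, a good code lets each receiver estimate its own noise accurately. Both converses combine this fact with the independence of the two noises.

### C. Proof of Proposition 2

Introduce the auxiliary output
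$$J_t=\sqrt\lambda\,U^{\mathsf T}Z_t+\tilde Z_t,$$
where the $\tilde Z_t$ are standard Gaussian and independent of everything else. The $J_t$ are i.i.d. $\mathcal N(0,(1+2\lambda)I_r)$, and
$$I(J^n;Y^n)\le I(J^n;Z^n)=\tfrac{nr}2\log(1+2\lambda).\tag{16}$$

*Each receiver learns about $J^n$.* Estimate $J_t$ by $\sqrt\lambda\,U_i^{\mathsf T}\mathbb E[Z_{i,t}|M_i,Y_i^t]$. The other receiver's noise at time $t$ is independent of $(Z_{i,t},M_i,Y_i^t)$. By Lemma 1(c), the total mean squared error is therefore at most $nr(1+\lambda)+2n\lambda\sigma_i$.

The Gaussian maximum-entropy bound now bounds $h(J^n|M_i,Y_i^n)$. Fano's inequality removes $M_i$ at a cost $o(n)$. Summing over $i$, and using concavity and Lemma 1(b), we obtain
$$I(J^n;Y_1^n)+I(J^n;Y_2^n)\ge nr\log\frac{1+2\lambda}{1+\lambda+2\lambda(\delta_R+\iota)/r}-o(n).\tag{17}$$

*Hypercontractivity limits this sum.* Let $\pi$ be the law of $Y^n$ given $J^n$, and put $\mu_t=\mathbb E[Y_t|J^n]$. Centering $\pi$ lowers $D(\pi\|\gamma^n)$ by $\frac12\sum_t\mu_t^{\mathsf T}G^{-1}\mu_t$, and similarly for the marginals. Applying (3) to the centered law with $p=q=1+\theta$ gives
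$$D(\pi_1\|\gamma_1^n)+D(\pi_2\|\gamma_2^n)\le(1+\theta)D(\pi\|\gamma^n)-\tfrac12\textstyle\sum_t\mu_t^{\mathsf T}\Delta\mu_t.$$
Here $\Delta\succeq0$, because $G\preceq(1+\theta)\operatorname{diag}(G_{11},G_{22})$.

Causality gives $\mathbb E[Y_tJ_t^{\mathsf T}]=\sqrt\lambda\,U$. Projecting $\mu_t$ linearly onto $J_t$ then shows that $\mathbb E[\mu_t\mu_t^{\mathsf T}]\succeq\lambda UU^{\mathsf T}/(1+2\lambda)$. Also, $\mathbb E D(\pi_i\|\gamma_i^n)\ge I(J^n;Y_i^n)$ and $\mathbb E D(\pi\|\gamma^n)=I(J^n;Y^n)+nD$. Averaging over $J^n$ yields
$$I(J^n;Y_1^n)+I(J^n;Y_2^n)\le(1+\theta)\big(I(J^n;Y^n)+nD\big)-\frac{n\lambda\operatorname{tr}(U^{\mathsf T}\Delta U)}{2(1+2\lambda)}.\tag{18}$$
Combine (16)–(18) with Lemma 1(a). Let $n\to\infty$ and then $R\uparrow C^{\rm fb}_{\rm BC}$. ∎

### D. Proof of Theorem 1: The MAC

Implied constants may depend on $g$ and $N$. On pair $j$, the matrix $Q^\star$ has diagonal entries $p_j$ and off-diagonal entry $c_j$, where
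$$p_j=1-\frac1{g_j(1-\varepsilon^2)},\qquad c_j=\frac{\varepsilon}{g_j(1-\varepsilon^2)}.$$
In particular, $c_j=O(\varepsilon^3)$ for $j\ge1$. By Proposition 1, it suffices to find a protocol with $Q=Q^\star$ and $a_1+a_2\ge C^{\rm coop}$.

We use $\ell=3$. A *fresh* symbol on antenna $j$ is a new independent $\mathcal N(0,p_j)$ variable contained in $A_i$.

*Slot 1.* All inputs are fresh. On a strong pair, their posterior precision matrix is $p_j^{-1}I+G^{(j)}$. The two estimation errors thus have correlation $-\rho$, where
$$\rho=\frac{\varepsilon g_jp_j}{1+g_jp_j}=\varepsilon-O(\varepsilon^3).$$
Denote these errors, scaled to unit variance, by $E_{1,j}$ and $-E_{2,j}$. The $N$ pairs $(E_{1,j},E_{2,j})$ are i.i.d. Gaussian with correlation $\rho$ and are independent of the slot-1 output. Transmitter $i$ knows the vector $E_i$.

*Slot 2.* Transmitter 1 draws a private uniform sign $S_1$ and sets $W_j=S_1\operatorname{sgn}E_{1,j}$. On strong antenna $j$ it sends $W_j$ times the modulus of a fresh symbol. All other inputs are fresh.

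Let $\hat W_j$ be the sign of the zero-forcing estimate of this input. The estimation noise has variance $\varepsilon^2/(1-\varepsilon^2)$, so $\Pr[\hat W\ne W]\to0$. Using the feedback, Transmitter 2 computes $S_2=\operatorname{sgn}\langle\hat W,E_2\rangle$.

*Slot 3.* On the weak antennas the transmitters send $S_1|F_1|$ and $\xi S_2|F_2|$. Here $F_1,F_2$ are fresh, and $\xi$ is a private independent sign of mean $\vartheta\in[0,1]$. On strong antenna $j$, each transmitter sends $\sqrt{3c_j}\,T_j$ plus a private $\mathcal N(0,p_j-3c_j)$ variable, where $T\sim\mathcal N(0,I_N)$.

*Covariance.* Given $E_1$, the vector $E_2$ is independent of $(A_1,T,Y^2)$. Hence
$$\mathbb E[S_2|A_1,T,Y^2]=\beta\Big(\frac{\langle\hat W,E_1\rangle}{\sqrt N}\Big),\qquad\beta(x)=2\Phi\Big(\frac{\rho x}{\sqrt{1-\rho^2}}\Big)-1,\tag{19}$$
where $\Phi$ is the standard normal distribution function. Note that $\beta(x)^2\le\frac2\pi\frac{\rho^2}{1-\rho^2}x^2$.

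When $\hat W=W$, we have $S_1\langle\hat W,E_1\rangle=\sum_j|E_{1,j}|$. Dominated convergence gives $\mathbb E[S_1S_2]/\varepsilon\to\frac2\pi\sqrt N$. The weak inputs in slot 3 therefore have covariance
$$\vartheta\,\frac2\pi p_0\,\mathbb E[S_1S_2]=\vartheta\Big(\frac{4(g-1)\sqrt N}{\pi^2}+o(1)\Big)c_0.$$
Since $55>(3\pi^2/4)^2$, for small $\varepsilon$ we can choose $\vartheta$ so that this covariance is exactly $3c_0$.

In every slot, each input on antenna $j$ has variance $p_j$. The only nonzero cross-covariances are the values $3c_j$ in slot 3. Thus $Q=Q^\star$.

*Rates.* Put $L=\sum_{j=0}^N\log(1+g_jp_j)$. Since $1+g_jp_j=g_j-\varepsilon^2/(1-\varepsilon^2)$,
$$L=C^{\rm coop}+\Big(\frac{N+1}2-\frac1g\Big)\varepsilon^2+O(\varepsilon^4).\tag{20}$$
In computing $a_i$, the other transmitter's input and the terms in $T$ are known causally and can be subtracted from the output. A slot in which Transmitter $i$ sends only fresh symbols contributes $L/2$ to $3a_i$. For the remaining slots we use
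$$I(X';Y'|B)\ge I(X';Y')-I(X';B)\quad\text{for a Markov chain }B-X'-Y'.\tag{21}$$

For $a_1$, let $X'$ consist of Transmitter 1's inputs in slots 2 and 3, without the terms in $T$. Let $Y'$ be the corresponding outputs after subtraction, and let $B=(A_2,T,Y^1)$. The signs $S_1,W_1,\dots,W_N$ are independent and uniform. Hence $X'$ has independent Gaussian entries, and $I(X';Y')=L-O(\varepsilon^3)$.

The variable $B$ is equivalent to $E_2$ together with variables independent of $(E_1,E_2,X')$. By (4),
$$I(X';B)\le I(S_1,W;E_2)\le\rho^2I(S_1,W;E_1)=\rho^2N\log2.$$
Therefore $3a_1\ge\frac32L-\varepsilon^2N\log2-O(\varepsilon^3)$.

For $a_2$, only slot 3 requires (21), now with $B=(A_1,T,Y^2)$. The sign $S_2$ is uniform, because $(\hat W,E_2)$ and $(-\hat W,E_2)$ have the same law. So the inputs again have independent Gaussian entries. They depend on $B$ only through $S_2$. Bounding relative entropy by the $\chi^2$-divergence and using (19),
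$$I(S_2;B)\le\mathbb E\big[\mathbb E[S_2|B]^2\big]\le\frac2\pi\frac{\rho^2}{1-\rho^2}\mathbb E\|E_1\|^2.$$
Therefore $3a_2\ge\frac32L-\frac2\pi\varepsilon^2N-O(\varepsilon^3)$.

Since $\log2+2/\pi<4/3$ and $g>1$, equation (20) gives
$$3(a_1+a_2-C^{\rm coop})\ge\Big(\frac32(N-1)-\frac43N\Big)\varepsilon^2-O(\varepsilon^3).$$
As $N>55$, this is positive for small $\varepsilon$. This proves (9). ∎

### E. Proof of Theorem 1: The BC

*Converse.* We treat $r$ parallel copies; Theorem 1 is the case $r=1$. We have $\theta=\varepsilon$ and $\iota/r=O(\varepsilon^2)$. Independent MAC inputs of variances $p_j$, no-feedback duality, and (7) give
$$\delta/r\le-\tfrac12\textstyle\sum_{j=0}^N\log(1-c_j^2)=O(\varepsilon^2).$$
Let $U_1$ select the weak antennas, and let $U_2=-U_1$. Then $\operatorname{tr}(U^{\mathsf T}\Delta U)=4r\varepsilon/(g(1-\varepsilon))$. For $\lambda=O(\varepsilon)$, inequality (11) becomes
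$$\frac\delta r\ge\lambda\varepsilon\Big(\frac2g-1\Big)-\frac{\lambda^2}2-O(\varepsilon^3),$$
uniformly in $r$. The choice $\lambda=\varepsilon(2-g)/g$ gives the required lower bound on the loss in (10).

*Achievability.* On the MAC, send fresh symbols on all strong antennas in every slot. From the second slot on, let Transmitter $i$ send $\sqrt{p_0}\,E_{i,1}$ on its weak antenna, using the error from the preceding slot.

The inputs of each slot are Gaussian and independent of the past outputs. Their covariance $Q$ has the same diagonal as $Q^\star$, and its only cross term is $\rho p_0$ on the weak pair. Use this as a long linear inner code, with a Gaussian no-feedback outer code as in [1, Section V-B]. The sum-rate approaches $C(Q)$. By (7), the loss is
$$-\tfrac12\log\big(1-(c_0-\rho p_0)^2\big)+O(\varepsilon^6)=(2-g)^2\frac{\varepsilon^2}{2g^2}+O(\varepsilon^4).$$
By [1, Theorem 1], linear-feedback codes achieve the same sum-rate on the BC. ∎

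### F. Proof of Theorem 2

We have $C^{\rm fb}_{\rm MAC}=C^{\rm linfb}\le C^{\rm fb}_{\rm BC}$. It suffices to bound the MAC from below and the BC from above.

*Achievability.* Put $u=1-wz=\min\{1,s_1s_2/(1+w)\}$. Let $Q$ have the diagonal of $Q^\star$ and off-diagonal entry $\varepsilon u/w$. By (7), $C(Q)=C^{\rm coop}-z^2\varepsilon^2/2+O(\varepsilon^4)$.

We have $C_1(Q)=\frac12\log(1+g_1(Q_{11}-Q_{12}^2/Q_{22}))$, and symmetrically for $C_2$. Expanding gives
$$C_1(Q)+C_2(Q)-C(Q)=\frac{\varepsilon^2}{2w^2}\Big(s_1s_2-2u-\frac{(w^2-1)u^2}{s_1s_2}\Big)+O(\varepsilon^4).$$
The bracket decreases in $u\ge0$ and vanishes at $u=s_1s_2/(1+w)$, so it is nonnegative. The achievability of (6) gives the lower bound.

*Converse.* We may assume $z>0$. For each $\varepsilon$, choose a code whose rate is within $\varepsilon^3$ of $C^{\rm fb}_{\rm BC}$ and whose per-letter Fano terms are at most $\varepsilon^3$.

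Let $t$ be uniform on $\{1,\dots,n\}$, put $\Omega=(t,Y^{t-1})$, and write $V,Z,Y$ for $V_t,Z_t,Y_t$. Subscripts now denote users. Define
$$y=\frac{\mathbb E[Y_1Y_2]}w,\qquad I_0=I(Y_1;Y_2|\Omega),\qquad I_1=I(M_1;Y_2|Y_1,\Omega),\qquad I_2=I(M_2;Y_1|Y_2,\Omega).$$

By (14), the arithmetic-geometric mean inequality, and (15),
$$R+\sigma\le\tfrac12\log(\mathbb EY_1^2\,\mathbb EY_2^2)+O(\varepsilon^3)\le\log w+\log(1-\varepsilon^2+\varepsilon y)+O(\varepsilon^3).$$
Since $C^{\rm coop}=\log w+\frac12\log(1-\varepsilon^2)$, it follows that
$$\delta_R\ge\sigma-\varepsilon y+\tfrac12\varepsilon^2-O(\varepsilon^3).\tag{22}$$

Next, Fano's inequality and the chain rule give
$$\tfrac1nh(Y_2^n|Y_1^n)\le h(Y_2|Y_1,\Omega,M_1)+O(\varepsilon^3)=h(Y_2|Y_1,\Omega)-I_1+O(\varepsilon^3),$$
and symmetrically. Subtract both inequalities from $\frac1nh(Y^n)=h(Y|\Omega)$ and use Lemma 1(b). This gives
$$\sigma\ge I_0+I_1+I_2-O(\varepsilon^3).\tag{23}$$
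By Note 1, Lemma 1, and (23), all of $D,\sigma_1,\sigma_2,I_0,I_1,I_2$ are $O(\varepsilon^2)$.

**Lemma 2.** *We have $y=O(\varepsilon)$ and*
$$|y|\le\sqrt{2I_0}+o(\varepsilon),\qquad|y|\le\sqrt{2s_1I_1}+\sqrt{2\sigma_1g_1s_2/g_2}+o(\varepsilon).$$
*The second inequality also holds with the users exchanged.*

*Proof.* See Appendix B. ∎

By Lemma 2 and the Cauchy–Schwarz inequality,
$$2(I_1+z\sigma_1)\ge\frac{zg_2\,y^2}{g_1s_2+zg_2s_1}-o(\varepsilon^2),$$
and symmetrically. Our value of $z$ satisfies
$$\frac{g_2}{g_1s_2+zg_2s_1}+\frac{g_1}{g_2s_1+zg_1s_2}=\frac1{1-z}.$$
Indeed, after clearing denominators this equation becomes
$$[w(w+1)z-(w+1-s_1s_2)]\,[w(w-1)z+w-1+s_1s_2]=0.$$
Adding $z\sigma$ to both sides of (23) therefore gives
$$2(1+z)\sigma\ge y^2\Big(1+\frac z{1-z}\Big)-o(\varepsilon^2).$$
Substituting into (22) and minimizing over $y$,
$$\delta_R\ge\frac{y^2}{2(1-z^2)}-\varepsilon y+\frac{\varepsilon^2}2-o(\varepsilon^2)\ge\frac{z^2\varepsilon^2}2-o(\varepsilon^2).\qquad∎$$

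## Appendix: Proofs of Auxiliary Results

### A. Proof of (12)

This is the scheme of [10] with backward decoding. We recall it to cover general alphabets and the power constraint.

Use many blocks, each consisting of $n$ runs of the protocol. For each block, independently draw i.i.d. codewords $T^n(v)$ and $A_i^n(v,m_i)$. Here $v$ is the message pair of the preceding block and $m_i$ is the new message of Transmitter $i$. The first $v$ and the last pair $(m_1,m_2)$ are fixed.

After each block, each transmitter decodes the other's new message from the feedback. The receiver works backwards, decoding $v$ once it knows $(m_1,m_2)$. In every test, a wrong candidate's codewords are independent of the observation and of the correct codewords. Threshold decoding of the information density therefore has vanishing error probability, for arbitrary alphabets, provided that
$$R_1<a_1,\qquad R_2<a_2,\qquad\ell(R_1+R_2)<I(T,A_1,A_2;Y^\ell)=h(Y^\ell)-h(Z^\ell).$$

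Fix $\zeta>0$. A transmitter falls silent if its energy in a block would exceed $n(\zeta+e_i)$, where $e_i$ is its mean energy per run. Before the first decoding error, this has vanishing probability. So the rates are achievable at every power above $P$. Time-sharing with silence and letting $\zeta\to0$ gives power $P$. ∎

### B. Proof of Lemma 2

The noise $Z$ is independent of $(V,\Omega,M_1,M_2)$, and $\mathbb E\,D(P_{Y|\Omega}\|\gamma)=D=O(\varepsilon^2)$. In particular, $\mathbb EY_i^2\to g_i$ and $\mathbb EV_i^2\to s_i$.

Let $f(x)=\max\{-b,\min\{x,b\}\}$. We let $\varepsilon\to0$ with $b$ fixed, and then let $b\to\infty$. The symbol $\eta_b$ denotes quantities that do not depend on $\varepsilon$ and vanish as $b\to\infty$.

*A covariance bound.* Let $A,B$ be uniformly bounded random variables with $I(A;B|K)\le\bar I=O(\varepsilon^2)$. Put $v=\mathbb E[\operatorname{Var}(A|K)\operatorname{Var}(B|K)]$. Apply (1) conditionally on $K$, against the product of the marginals, to $\lambda$ times the product of the centered variables. This gives
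$$\lambda\,\mathbb E\operatorname{Cov}(A,B|K)\le\bar I+\tfrac12\lambda^2v+O(|\lambda|^3).$$
Choosing $\lambda=\pm\big(2\bar I/(v+\sqrt\varepsilon)\big)^{1/2}$ yields
$$|\mathbb E\operatorname{Cov}(A,B|K)|\le\sqrt{2\bar Iv}+o(\varepsilon).\tag{24}$$

*Truncation and the first inequality.* By (5), $D(P_Y\|\gamma_1\times\gamma_2)=O(\varepsilon^2)$. Under $\gamma_1\times\gamma_2$, both $y_1y_2$ and $y_1y_2-f(y_1)f(y_2)$ are centered and have finite exponential moments near zero. The variance of the latter is $\eta_b$.

Apply (1) to each function, multiplied by $\pm\varepsilon$ and divided by its standard deviation. We obtain $y=O(\varepsilon)$ and $|\mathbb E[f(Y_1)f(Y_2)]-wy|\le\eta_b\varepsilon+o(\varepsilon)$. Pinsker's inequality gives $\mathbb E\big[\mathbb E[f(Y_i)|\Omega]^2\big]=O(\varepsilon^2)$, so
$$|\mathbb E\operatorname{Cov}(f(Y_1),f(Y_2)|\Omega)-wy|\le\eta_b\varepsilon+o(\varepsilon).\tag{25}$$
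Pinsker's inequality and the chain rule also give, in probability,
$$\operatorname{Var}(f(Y_i)|\Omega)\le g_i+o(1),\qquad\operatorname{Var}(f(Y_2)|\Omega,Y_1)\le g_2+o(1).\tag{26}$$
The first inequality of the lemma follows from (24)–(26).

*The second inequality.* Put $\varphi_0=\mathbb E[f(Z_1)|\Omega,Y_1]$ and $\varphi_1=\mathbb E[f(Z_1)|\Omega,Y_1,M_1]$. Since $Z_1$ is independent of $Y_2$, we have $\mathbb E[f(Z_1)f(Y_2)]=0$. Hence
$$-\mathbb E[\varphi_0f(Y_2)]=\mathbb E[(\varphi_1-\varphi_0)f(Y_2)]+\mathbb E[(f(Z_1)-\varphi_1)f(Y_2)].\tag{27}$$

In the last term, average over $Z_2$. This replaces $f(Y_2)$ by a function of $V_2$ of modulus at most $|V_2|$. As $f$ is 1-Lipschitz, Lemma 1(c) gives $\mathbb E(f(Z_1)-\varphi_1)^2\le2\sigma_1$. So the last term has modulus at most $\sqrt{2\sigma_1s_2}+o(\varepsilon)$.

The middle term equals $\mathbb E\operatorname{Cov}(\varphi_1,f(Y_2)|\Omega,Y_1)$. Moreover,
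$$\mathbb E\operatorname{Var}(\varphi_1|\Omega,Y_1)\le\mathbb E(Z_1-Y_1/g_1)^2\to s_1/g_1.$$
By (24) and (26), the middle term has modulus at most $\sqrt{2I_1s_1g_2/g_1}+o(\varepsilon)$.

For the left side of (27), we first show that
$$\mathbb E(\varphi_0-f(Y_1)/g_1)^2\le\eta_b+o(1).\tag{28}$$
Take any sequence of laws of $V_1$ for which $V_1+Z_1\to\mathcal N(0,g_1)$ in total variation. Characteristic functions show that $V_1\to\mathcal N(0,s_1)$ weakly. With $\phi$ the standard normal density,
$$\mathbb E[f(Z_1)|Y_1=x]=\frac{\mathbb E[f(x-V_1)\phi(x-V_1)]}{\mathbb E[\phi(x-V_1)]}$$
then converges for every $x$ to its value for Gaussian $V_1$. By boundedness, the mean square in (28) converges to its Gaussian value. That value is $\eta_b$, because $\mathbb E[Z_1|Y_1]=Y_1/g_1$ in the Gaussian case. Since $P_{Y_1|\Omega}\to\mathcal N(0,g_1)$ in total variation, in probability, (28) follows.

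Now $\mathbb E[\varphi_0|\Omega]=0$, so $\mathbb E[\varphi_0f(Y_2)]=\mathbb E\operatorname{Cov}(\varphi_0,f(Y_2)|\Omega)$. Apply (24) to $A=\varphi_0-f(Y_1)/g_1$ and $B=f(Y_2)$, and use (25), (26), and (28). This shows that $\mathbb E[\varphi_0f(Y_2)]$ is within $\eta_b\varepsilon+o(\varepsilon)$ of $wy/g_1$. Multiplying (27) by $g_1/w=\sqrt{g_1/g_2}$ and letting $b\to\infty$ completes the proof. ∎

### C. Proof of Corollary 2

Give both outputs to Receiver 1. In the dual of this enhanced BC, Transmitter 1 can use all antennas. Take a Gaussian vector $X$ of covariance $Q$ with $\operatorname{tr}Q\le P$. Let Transmitter 1 send $(X_1,\mathbb E[X_2|X_1])$, and let Transmitter 2 send the independent remainder $X_2-\mathbb E[X_2|X_1]$.

This achieves $(C(Q)-C_2(Q),\,C_2(Q))$ without feedback, so the enhanced BC achieves it too. There, Receiver 1 can decode $M_2$, and rate can be moved from user 2 to user 1. Hence the enhanced region contains all pairs with $R_2\le C_2(Q)$ and $R_1+R_2\le C(Q)$. The symmetric statement holds for the other enhancement.

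By (6), the Ozarow–Leung region thus contains the MAC feedback capacity region. This settles the channels of Theorem 1.

For Theorem 2, start from $Q^\star$ and move power $K\varepsilon^2$ to user $i$ from the other user. For a large constant $K$ we get $C_i(Q)\ge\frac12\log g_i$. By (7), $C(Q)=C^{\rm coop}-O(\varepsilon^4)$, with the same value for $i=1,2$. The pair $R_i=\frac12\log g_i-\frac12(\log w-C(Q))$ therefore lies in both enhanced regions. So $C_{\rm OL}\ge C^{\rm coop}-O(\varepsilon^4)$, which exceeds $C^{\rm fb}_{\rm BC}$ when $z>0$ and $\varepsilon$ is small. ∎
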